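\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calQ}{\mathcal{Q}}

\begin{document}
\title{A Short Proof of Corrected Kaspi--Merhav Error Exponents\\ for Broadcast Channels with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit i.i.d.\ superposition coding for a finite-alphabet memoryless broadcast channel with degraded message sets. Kaspi and Merhav gave two pairs of error exponents for optimal decoding, one by Gallager-type bounding and the other by a long analysis of type class enumerators. The second result is false as stated in the arXiv version of their paper. We give counterexamples and correct the formulas. The formula for the weak user needs no correction when its parameter $\rho$ is at most one.

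We then prove the corrected result in about a page. A union bound for a decoder of Averbuch and Merhav gives one exponent for each user, and the enumerator exponents are seen to be no larger by setting two dummy distributions equal. The Gallager-type exponents follow from the same bound by Jensen's inequality. We also show that nothing is lost. At positive rates the bound gives the exact exponents of the ensemble, and for the weak user the Gallager-type exponent and the corrected enumerator exponent coincide.
\end{abstract}

\section{Introduction}

A broadcast channel \cite{Cover} with degraded message sets carries a common message to two receivers and a private message to one of them, the strong user. Its capacity region \cite{KoMa} is achieved by superposition coding \cite{Bergmans}, in which the common message selects a cloud of codewords and the private message selects a word in that cloud. Error exponents for this scheme were first obtained with suboptimal decoders, by Gallager \cite{Gallager} and by K\"orner and Sgarro \cite{KS}.

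Optimal decoding is harder to analyze, because the weak user compares sums of exponentially many likelihoods. Kaspi and Merhav \cite{KM} treated these sums in two ways. Their Theorem~1 applies Jensen's inequality to Gallager's bound. Their Theorem~2, which occupies most of the paper, evaluates the moments in that bound through type class enumerators. It needs concentration estimates at two levels of the code, a quantization of the enumerators, and a separate argument in each of four regimes.

Later work obtained exact exponents. Scarlett, Martinez and Guill\'en i F\`abregas \cite{SMG} did so for constant composition superposition codes, using enumerators without Gallager's initial step. An exposition of the enumerator analysis of the weak user is in \cite[Section 4.4.1]{MW}. Cao and Tan \cite{CT} treated erasure decoding, for i.i.d.\ codes as well. The work closest to ours is that of Averbuch and Merhav \cite{AM}. For constant composition codes, they analyzed both the optimal decoders and certain universal decoders, and showed that the exponents agree. As far as we know, none of these papers rederives the formulas of \cite{KM}.

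In this work, we prove both theorems of \cite{KM}, in corrected form, without estimating any sum of likelihoods or any moment of an enumerator. The key observation is that the enumerator exponents are minima over two distributions, one for the transmitted word and one for a competitor. When the two are set equal, the likelihood terms cancel and the free parameters drop out. What remains is an exponent that a union bound attains.

Several ingredients are borrowed. The decoder, and the form of the exponent it attains, are those of \cite[Theorems 1, 2 and 4]{AM}, with divergences in place of mutual informations. The same form appears in \cite[eq.~(15)]{CT}. Ranking candidates by how unlikely they are under the ensemble is a standard idea in universal decoding \cite{Ziv,FL}. Equating the competing type with the true one is familiar from comparisons of maximum likelihood with universal decoding \cite{CK81,AM}. Our contribution is to show that these devices replace the entire enumerator analysis of \cite{KM}, to correct its statement, and to identify its weak-user exponent with the Gallager-type one.

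The corrections are unavoidable, since Theorem~2 of \cite{KM}, read literally, gives a positive exponent at rates above capacity. All references to \cite{KM} are to the arXiv version; we have not compared it with the journal version.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:union} contains the union bound, from which Sections~\ref{sec:gal} and~\ref{sec:enum} derive the two theorems. The Appendix translates the notation of \cite{KM}, gives the counterexamples, and proves tightness. The proofs of the two theorems do not use it.

\section{Preliminaries}\label{sec:prelim}

All alphabets are finite, logarithms are natural, and $[x]^+=\max(x,0)$. The memoryless channels to the strong and weak users are $P_1(y|x)$ and $P_3(z|x)$. They need not be degraded. Fix rates $R_y,R_{yz}\ge0$ and distributions $P(u)$ and $P(x|u)$, and put $M_y=\lfloor e^{nR_y}\rfloor$ and $M_{yz}=\lfloor e^{nR_{yz}}\rfloor$.

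The code has $M_{yz}$ independent clouds. Cloud $m$ consists of a center $\bu_m$, drawn i.i.d.\ from $P(u)$, and $M_y$ words $\bx_{m,i}$, drawn independently given $\bu_m$ through the memoryless channel $P(x|u)$. The transmitted pair $(m,i)$ is uniform. The strong decoder maximizes $P_1(\by|\bx_{m,i})$ over $(m,i)$, and the weak decoder maximizes $\sum_iP_3(\bz|\bx_{m,i})$ over $m$. For every code, each rule minimizes the error probability of its user. Let $\overline{P_E^y}$ and $\overline{P_E^z}$ be the ensemble averages of these probabilities. The ensemble \emph{attains} $(E_y,E_z)$ if
\[
\liminf_{n\to\infty}-\tfrac1n\log\overline{P_E^y}\ge E_y,\qquad
\liminf_{n\to\infty}-\tfrac1n\log\overline{P_E^z}\ge E_z .
\]
In \cite{KM}, a pair is called attainable in the random coding sense if some such ensemble attains it.

Let $W(v|x)$ stand for either channel, with output $V$. Let $\calQ(W)$ be the set of distributions $Q$ of $(U,X,V)$ that vanish wherever $P(u)P(x|u)W(v|x)$ does. Define
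\begin{equation}\label{abw}
a=\bE_Q\log\frac{Q(U|V)}{P(U)},\qquad
b=\bE_Q\log\frac{Q(X|U,V)}{P(X|U)},\qquad
w=\bE_Q\log\frac1{W(V|X)},
\end{equation}
and
\begin{equation}\label{dt}
d=D(Q\|P_{UX}W)=a+b+w-H_Q(V),\qquad t=a+[b-R_y]^+-R_{yz}.
\end{equation}
Primed letters denote the same functions of a second distribution $Q'$.

We use the following standard facts \cite[Lemmas 2.2 and 2.6]{CK}. There are at most $K=(n+1)^{|\mathcal U||\mathcal X|\max(|\mathcal Y|,|\mathcal Z|)}$ joint types. For each type $Q$,
\begin{align}
\Pr\{\text{the transmitted center, word and output have type }Q\}&\le e^{-nd},\label{T1}\\
\Pr\{(\boldsymbol U,\bv)\text{ has type }Q_{UV}\}&\le e^{-na},\label{T2}\\
\Pr\{(\bu,\boldsymbol X,\bv)\text{ has type }Q\mid \boldsymbol U=\bu\}&\le e^{-nb}.\label{T3}
\end{align}
In \eqref{T2} and \eqref{T3}, $\bv$ is fixed, $\boldsymbol U$ is a random center and $\boldsymbol X$ is a random word of its cloud. If the fixed sequences have the type prescribed by $Q$, each probability is also at least $1/K$ times its bound.

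\section{Main Results}\label{sec:main}

Both theorems will follow from one bound. For errors in the cloud index and in the private index, respectively, let
\[
E_c(W)=\min_{Q\in\calQ(W)}\{d+[t]^+\},\qquad
E_p(W)=\min_{Q\in\calQ(W)}\{d+[b-R_y]^+\},
\]
and put $E_z^*=E_c(P_3)$ and $E_y^*=\min\{E_c(P_1),E_p(P_1)\}$.

\medskip\noindent{\it Proposition 1:} For every $n$, $\overline{P_E^z}\le K^2e^{-nE_z^*}$ and $\overline{P_E^y}\le 2K^2e^{-nE_y^*}$. In particular, the ensemble attains $(E_y^*,E_z^*)$.

\subsection{The Gallager-type exponents}

For $r>0$, let $f_W(c,r,v)=\sum_uP(u)\big[\sum_xP(x|u)W(v|x)^{c/r}\big]^r$, and define
\begin{align*}
E_0(W;\rho,\lambda,\alpha,\mu)&=-\log\sum_vf_W(1-\rho\lambda,\alpha,v)\,f_W(\lambda,\mu,v)^\rho,\\
E_y^1(\rho)&=-\log\sum_yf_{P_1}(1,1+\rho,y)-\rho R_y,\\
E_y^2(\rho)&=E_0\big(P_1;\rho,\tfrac1{1+\rho},1,1\big)-\rho(R_y+R_{yz}).
\end{align*}
The power $\rho$ in $E_0$ appears in \cite[eq.~(19)]{KM} and is omitted, by a misprint, from \cite[eq.~(1)]{KM}. Let
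\begin{align*}
E_{z,1}&=\sup\big\{E_0(P_3;\rho,\lambda,\alpha,\mu)-(\alpha+\rho\mu-1)R_y-\rho R_{yz}\big\},\\
E_{y,1}&=\min\Big\{\max_{0\le\rho\le1}E_y^1(\rho),\ \max_{0\le\rho\le1}E_y^2(\rho)\Big\},
\end{align*}
where the supremum is over $0\le\rho\le1$, $0\le\lambda\le\mu\le1$ and $1-\rho\lambda\le\alpha\le1$, with $\alpha,\mu>0$.

\medskip\noindent{\it Theorem 1:} We have $E_{z,1}\le E_z^*$ and $E_{y,1}\le E_y^*$. Hence the ensemble attains $(E_{y,1},E_{z,1})$.

\subsection{The type class enumerator exponents}

For $\rho,\lambda\ge0$, put
\[
s=\rho\lambda,\qquad \ell=w+\min(b,R_y),\qquad
\psi(x)=\begin{cases}\rho x,&x\le0,\\ x,&x>0.\end{cases}
\]
Also put
\[
(\kappa,\tilde\tau)=\begin{cases}
\big(\rho,\ \rho(a+b-R_y-R_{yz})\big),&a\le R_{yz},\\
\big(1,\ a-R_{yz}+\psi(b-R_y)\big),&a>R_{yz}.\end{cases}
\]
In this notation, the five functions of \cite[Section 3.2]{KM} are as follows (see Appendix~\ref{app:dict}):
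\begin{equation}\label{five}
\begin{gathered}
E_1=\inf\{a+b+w-s\ell\},\qquad E_2=\inf\{s\ell+\kappa t\},\\
E_3=\inf\{a+b+w-sw\},\qquad E_4=\inf\{a+sw+\psi(b-R_y)\},\qquad E_5=\inf\{sw+\tilde\tau\}.
\end{gathered}
\end{equation}
The first two infima are over $Q\in\calQ(P_3)$ with a given $Q_Z$, and the other three are over $Q\in\calQ(P_1)$ with a given $Q_Y$. The exponents stated in \cite[eq.~(15)]{KM} are
\begin{align*}
\tilde E_{z,2}&=\sup_{\rho,\lambda\ge0,\ s\le1}\ \inf_{Q_Z}\{E_1+E_2-H_Q(Z)\},\\
\tilde E_{y,2}&=\sup_{\rho,\lambda\ge0}\ \inf_{Q_Y}\{E_3+\max(E_4,E_5)-H_Q(Y)\}.
\end{align*}
Three corrections are needed. Appendix~\ref{app:counter} gives a counterexample for each.

\smallskip\noindent\textbf{1.} When $a\le R_{yz}$, the derivation in \cite[Section 5.2.2]{KM} treats the number of clouds containing a given type as concentrated around its mean. If $t>0$, that mean is exponentially small, and the $\rho$th moment decays with exponent $t$ rather than $\rho t$. We therefore replace $\kappa t$ by $\psi(t)$, which differs from it only in this case. Likewise, we replace $\tilde\tau$ by $\tau$, which equals $\psi(a+b-R_y-R_{yz})$ if $a\le R_{yz}$ and $\tilde\tau$ otherwise. For $\rho\le1$ we have $\psi(x)\ge\rho x$, so in that range these changes can only strengthen the statement.

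\smallskip\noindent\textbf{2.} A sum of two error probabilities has the smaller of their exponents, so $\max(E_4,E_5)$ must be a minimum.

\smallskip\noindent\textbf{3.} The sum $E_3+E_4$ gives independent centers to the transmitted word and to its competitors in the same cloud. These words share a center. The two distributions must therefore agree on $(U,Y)$, and $a$ must be charged only once.

\smallskip
With these changes, and using \eqref{dt}, the exponents become
\begin{align}
E_{z,2}&=\sup_{\rho,\lambda\ge0,\ s\le1}\ \min_{Q_Z=Q'_Z}\{d+s(\ell'-\ell)+\psi(t')\},\label{Ez2}\\
E_{y,2}&=\sup_{\rho,\lambda\ge0}\ \min(F_4,F_5),\label{Ey2}
\end{align}
where
\[
F_4=\min_{Q_{UY}=Q'_{UY}}\{d+s(w'-w)+\psi(b'-R_y)\},\qquad
F_5=\min_{Q_Y=Q'_Y}\{d+s(w'-w)+\tau'\}.
\]
The pairs $(Q,Q')$ range over $\calQ(P_3)^2$ in \eqref{Ez2}, and over $\calQ(P_1)^2$ in $F_4$ and $F_5$.

\medskip\noindent{\it Theorem 2:} We have $E_{z,2}\le E_z^*$ and $E_{y,2}\le E_y^*$. Hence the ensemble attains $(E_{y,2},E_{z,2})$. The same holds with $E_{z,2}$ replaced by the uncorrected $\tilde E_{z,2}$, provided that $\rho$ is restricted to $[0,1]$ there.

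\medskip
The range $\rho\in[0,1]$ is the one used for the numerical results of \cite{KM}.

\subsection{Tightness}

The last result shows that correcting the formulas has not discarded anything that the ensemble attains.

\medskip\noindent{\it Theorem 3:}
(a) We have $E_{z,1}=E_{z,2}=E_z^*$ and $E_{y,1}=E_y^*$. The exponent $\tilde E_{z,2}$, restricted to $\rho\in[0,1]$, also equals $E_z^*$. The supremum defining $E_{z,1}$ is reached with $\alpha=\mu$ and $\lambda=1/(1+\rho)$.

(b) If $R_y,R_{yz}>0$, then $-\frac1n\log\overline{P_E^z}\to E_z^*$ and $-\frac1n\log\overline{P_E^y}\to E_y^*$.

\medskip
Thus, at positive rates, Proposition~1 is at least as strong as any version of Theorem~2 that is valid for the given ensemble. Part (a) proves the optimality of $\alpha=\mu$, which was observed numerically in \cite{KM}. The resulting two-parameter expression also appears in \cite[Theorem 5]{AM}, as a lower bound for constant composition codes. Part (a) further shows that the gap between the two new weak-user curves in \cite[Fig.~5]{KM} cannot come from the formulas, if both are evaluated for the same ensembles. We have not tried to reproduce that computation. Part (b) is an i.i.d.\ counterpart of \cite[Theorem 1]{AM}, and exact i.i.d.\ exponents in another form are given in \cite{CT}; we include a short direct proof.

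\section{Derivation of the Common Bound}\label{sec:union}

Here we prove Proposition~1. Since the decoders of Section~\ref{sec:prelim} are optimal, we may analyze any others. Given the output $\bv$, assign to $(m,i)$ the score $t$ of the joint type of $(\bu_m,\bx_{m,i},\bv)$. The strong user declares the pair with the highest score, and the weak user declares the cloud of that pair. Ties count as errors. By symmetry, assume that $(1,1)$ is sent. Condition on $(\bu_1,\bx_{1,1},\bv)$, and let $Q\in\calQ(W)$ be its type.

\subsection{The Weak Decoder}

An error requires a word in another cloud whose type $Q'$ satisfies $t'\ge t$. The other clouds are independent of the conditioning. By \eqref{T2}, \eqref{T3} and the union bound, a given type $Q'$ occurs in one of them with probability at most
\[
M_{yz}\,e^{-na'}\min\{1,M_ye^{-nb'}\}\le e^{-nt'} .
\]
Summing over the types with $t'\ge t$ bounds the conditional error probability by $\min\{1,Ke^{-nt}\}\le Ke^{-n[t]^+}$. Averaging over $Q$ with \eqref{T1} gives $K^2e^{-nE_c(W)}$. For $W=P_3$, this is the first claim.

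\subsection{The Strong Decoder}

Words in other clouds contribute at most $K^2e^{-nE_c(P_1)}$, as just shown. The remaining words of cloud~1 are conditionally drawn from $P(\cdot|\bu_1)$, and their types have $a'=a$. If $b>R_y$, then $t'\ge t$ forces $b'\ge b$. By \eqref{T3}, such a word exists with probability at most $KM_ye^{-nb}$. If $b\le R_y$, we bound the probability by one. In both cases it is at most $Ke^{-n[b-R_y]^+}$, and averaging over $Q$ gives $K^2e^{-nE_p(P_1)}$. Adding the two contributions proves the second claim. \hfill$\square$

\section{Derivation of the Gallager-Type Exponents}\label{sec:gal}

Here we prove Theorem~1. For nonnegative numbers $g_j$ and a distribution $q$, Jensen's inequality gives
\begin{equation}\label{jensen}
\log\sum_jg_j\ge\sum_{j:\,q_j>0}q_j\log\frac{g_j}{q_j},\qquad\text{with equality if } q\propto g .
\end{equation}
Fix $Q\in\calQ(W)$. Apply \eqref{jensen} to the sum over $x$ in $f_W$, with $q=Q(\cdot|u,v)$, and then to the sum over $u$, with $q=Q(\cdot|v)$. Averaging over $v$ yields
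\[
\bE_Q\log f_W(c,r,V)\ge-a-rb-cw .
\]
One more application, to the sum over $v$ with $q=Q_V$, gives by \eqref{dt}
\begin{align}
E_0(W;\rho,\lambda,\alpha,\mu)&\le d+\rho a+\sigma b,\qquad \sigma=\alpha+\rho\mu-1,\label{G1}\\
E_y^1(\rho)&\le d+\rho(b-R_y)\qquad\text{for }W=P_1.\label{G2}
\end{align}
The constraints on the parameters imply $0\le\sigma\le\rho\le1$. Hence
\[
E_0-\sigma R_y-\rho R_{yz}\le d+\rho(a-R_{yz})+\sigma(b-R_y)\le d+\rho t\le d+[t]^+ .
\]
Minimizing over $Q$ gives $E_{z,1}\le E_c(P_3)$ and, as the case $\alpha=\mu=1$, $E_y^2(\rho)\le E_c(P_1)$. Finally, \eqref{G2} gives $E_y^1(\rho)\le E_p(P_1)$. \hfill$\square$

\section{Derivation of the Type Class Enumerator Exponents}\label{sec:enum}

Here we prove Theorem~2. For every $\rho\ge0$ we have $\psi(x)\le[x]^+$. It follows that $\tau\le[t]^+$. Indeed, if $a\le R_{yz}$, then $\tau\le[a+b-R_y-R_{yz}]^+\le[t]^+$, and otherwise $\tau\le a-R_{yz}+[b-R_y]^+=t$.

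Now take $Q'=Q$, which is allowed in all three minimizations. The terms multiplied by $s$ vanish, and so, for all $\rho$ and $\lambda$,
\begin{align*}
\min_{Q_Z=Q'_Z}\{d+s(\ell'-\ell)+\psi(t')\}&\le\min_Q\{d+[t]^+\}=E_c(P_3),\\
F_4&\le\min_Q\{d+[b-R_y]^+\}=E_p(P_1),\\
F_5&\le\min_Q\{d+[t]^+\}=E_c(P_1).
\end{align*}
Thus $E_{z,2}\le E_z^*$ and $E_{y,2}\le E_y^*$, and Proposition~1 applies. The uncorrected weak-user formula has $\kappa't'$ in place of $\psi(t')$. For $\rho\le1$ we have $0\le\kappa\le1$, so $\kappa t\le[t]^+$ and the first line still holds. \hfill$\square$

\appendix
\section{Appendix}

\subsection{Translating the formulas of Kaspi and Merhav}\label{app:dict}

We verify \eqref{five}. In the notation of \cite[Section 3.2]{KM}, $\bar m=R_{yz}-a$, the sets $\mathcal G(R_y,\cdot)$ are $\{b<R_y\}$, and the sets $\mathcal G_z$ and $\mathcal G_y$ are $\{a\le R_{yz}\}$. Their $N$ is the maximum of $R_y-b$ under marginal constraints. Their functions $B$, $C$ and $D$ are nondecreasing in $N$. So we may put $N=R_y-b$ and merge all the nested optimizations into one over $Q$, with only the output marginal fixed.

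Their $E_1$ minimizes $a-\alpha(\cdot)$ on $\{b<R_y\}$ and $a-\beta(\cdot)$ elsewhere, where $\alpha(\cdot)=-(1-s)(b+w)$ and $\beta(\cdot)=sR_y-b-(1-s)w$. Each of these equals $s\ell-b-w$ on its domain.

Their $E_2$ minimizes $sw+sR_y-(B+\rho\bar m)$ on $\{a\le R_{yz}\}$ and $sw+sR_y-(C+\bar m)$ elsewhere. (We supply the expectation missing from its first term.) Here $B=s[N]^+-\rho[-N]^+$ and $C=s[N]^+-[-N]^+$. Since $R_y-[N]^+=\min(b,R_y)$, both expressions equal $s\ell+\kappa t$.

The formula for $E_3$ is immediate. Their $E_4$ minimizes $a-\gamma(\cdot)$ on $\{N>0\}$ and $a-\zeta(\cdot)$ elsewhere, where $\gamma(\cdot)=\rho N-sw$ and $\zeta(\cdot)=N-sw$. Each equals $-sw-\psi(b-R_y)$ on its domain. Their $E_5$ minimizes $sw-\rho(N+\bar m)$ on $\{a\le R_{yz}\}$ and $sw-(D+\bar m)$ elsewhere, with $D=-\psi(b-R_y)$. This is $sw+\tilde\tau$.

We restrict $Q$ to $\calQ(W)$ to avoid undefined expressions. The restriction can only increase the infima, so it does not weaken Theorem~2. For $0<s<1$ it changes nothing, because the omitted distributions give the value $+\infty$.

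\subsection{Counterexamples to the uncorrected statement}\label{app:counter}

In all three examples, $X$ is a uniform bit and $Y=X$. Each exponent or pair below is unattainable by every ensemble, and not only by the one for which it is computed.

\smallskip\noindent\textbf{1. The range $\rho>1$.} Let $Z=X$, let $U$ be constant, and take positive rates with $R_y+R_{yz}<\log2$. Every $Q\in\calQ(P_3)$ has $a=w=0$ and $b=\log2$. With $\lambda=1/(1+\rho)$,
\[
\inf_{Q_Z}\{E_1+E_2-H_Q(Z)\}=\rho(\log2-R_y-R_{yz}),
\]
so $\tilde E_{z,2}=\infty$. In any ensemble, however, $\bx_{1,1}$ and $\bx_{2,1}$ are independent and identically distributed, so they coincide with probability at least $2^{-n}$. The weak decoder then fails on one of them. Hence $\overline{P_E^z}\ge2^{-n}/(M_yM_{yz})\ge4^{-n}$ for large $n$.

\smallskip\noindent\textbf{2. The maximum of $E_4$ and $E_5$.} Keep the same channel and distributions, but take $R_y<\log2<R_{yz}$. At $\rho=1$ and $\lambda=\frac12$, we have $E_3=\log2$ and $E_4=\log2-R_y$ for every $Q_Y$. So $\tilde E_{y,2}\ge\log2-R_y>0$, although there are exponentially more messages than input sequences.

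\smallskip\noindent\textbf{3. The common center.} Replacing the maximum by a minimum is not enough. Let $U=X$, let $Z$ be $X$ erased with probability $\frac12$, and take $R_y=R_{yz}=0.4\log2$. Every $Q\in\calQ(P_1)$ has $a=\log2$ and $b=w=0$. At $\rho=1$ and $\lambda=\frac12$,
\[
E_3=\log2,\qquad E_4=0.6\log2,\qquad E_5=0.2\log2 .
\]
The strong-user formula with $\min(E_4,E_5)$ is therefore positive, even though all words of a cloud are equal. For the weak user, $d=0$ forces $t=I(U;Z)-R_{yz}=0.1\log2$. So $E_z^*>0$, and by Theorem~3(a) the weak-user formula is positive too.

This channel is degraded. By the converse in \cite{Gallager}, achievable rates satisfy $R_y\le I(X;Y|U)$ and $R_{yz}\le I(U;Z)$ for some Markov chain $U-X-(Y,Z)$. Here these bounds are $H(X|U)$ and $\frac12I(U;X)$, so $R_y+2R_{yz}\le\log2$. Our rates violate this inequality.

\subsection{Proof of Theorem 3(a)}

By Theorems~1 and~2, only the lower bounds remain. The functions $a$, $b$ and $d$ are continuous and convex on the compact convex set $\calQ(W)$. Put
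\[
L(Q,\rho,\sigma)=d+\rho(a-R_{yz})+\sigma(b-R_y).
\]
The maximum of $L$ over $0\le\sigma\le\rho\le1$ is $d+[t]^+$. For a continuous convex--concave function on compact convex sets, the minimum and maximum may be exchanged \cite{Sion}. So there is a point $(\rho,\sigma)$ of this triangle with $\min_QL(Q,\rho,\sigma)=E_c(W)$.

Take $\lambda=1/(1+\rho)$ and $\alpha=\mu=(1+\sigma)/(1+\rho)$. These values are admissible, $\alpha+\rho\mu-1=\sigma$, and the two functions $f_W$ in $E_0$ coincide. Every use of \eqref{jensen} leading to \eqref{G1} is then an equality for the distribution given by
\begin{gather*}
Q(x|u,v)\propto P(x|u)W(v|x)^{\lambda/\alpha},\qquad
Q(u|v)\propto P(u)\Big[\sum_xP(x|u)W(v|x)^{\lambda/\alpha}\Big]^\alpha,\\
Q(v)\propto f_W(\lambda,\alpha,v)^{1+\rho}.
\end{gather*}
For $W=P_3$, this gives $E_{z,1}\ge L(Q,\rho,\sigma)\ge E_z^*$.

Use the same $\rho$ and $\lambda$ in \eqref{Ez2}, so that $s=\rho/(1+\rho)$. By \eqref{dt}, $\ell=d-t+H_Q(Z)-R_{yz}$. If $Q_Z=Q'_Z$, it follows that
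\[
d+s(\ell'-\ell)+\rho t'=(1-s)(d+\rho t)+s(d'+\rho t')\ge E_z^*,
\]
because $d+\rho t\ge L(Q,\rho,\sigma)\ge E_z^*$ for every $Q$. Both $\psi(t')$ and $\kappa't'$ are at least $\rho t'$. This proves the claims on $E_{z,2}$ and $\tilde E_{z,2}$.

For the strong user, \eqref{G2} is likewise an equality when each conditional distribution is proportional to the corresponding summand in \eqref{jensen}. Together with the case $\sigma=\rho$ above, this gives
\[
E_y^1(\rho)=\min_Q\{d+\rho(b-R_y)\},\qquad E_y^2(\rho)=\min_Q\{d+\rho(a+b-R_y-R_{yz})\}.
\]
Exchanging the minimum over $Q$ with the maximum over $\rho\in[0,1]$, we obtain
\[
E_{y,1}=\min_Q\Big\{d+\min\big([b-R_y]^+,[a+b-R_y-R_{yz}]^+\big)\Big\}.
\]
The last bracket may be replaced by $[t]^+$: the two agree if $b>R_y$, and otherwise the inner minimum is zero with either. Hence $E_{y,1}=E_y^*$. \hfill$\square$

\subsection{Proof of Theorem 3(b)}

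By Proposition~1, it suffices to bound the error probabilities from below. Let $n$ be large enough that $M_y,M_{yz}\ge2$. If $J$ is binomial with $M\ge2$ trials and success probability $\pi>0$, then
\begin{align}
\bE[J-1]^+&\ge\tfrac12M\pi\big(1-(1-\pi)^{M-1}\big)\ge\tfrac18M\pi\min\{1,M\pi\},\label{B1}\\
\Pr\{J>M\pi/2\}&\ge\frac{(\bE J)^2}{4\bE J^2}\ge\tfrac18\min\{1,M\pi\}.\label{B2}
\end{align}
The first line uses $J-1\ge J/2$ for $J\ge2$, and the second is the Paley--Zygmund inequality.

Let $g(S_1,\dots,S_M)=\sum_mS_m-\max_mS_m=\min_j\sum_{m\ne j}S_m$, which is nondecreasing in each argument. Over the channel $W$, the optimal decoder of the cloud index has average error probability
\[
P_c=\frac1{M_yM_{yz}}\sum_{\bv}\bE\,g(S_1,\dots,S_{M_{yz}}),\qquad S_m=\sum_iW(\bv|\bx_{m,i}).
\]
Fix a type $Q\in\calQ(W)$ and an output $\bv$ of type $Q_V$. Let $p$ and $q$ be the probabilities in \eqref{T2} and \eqref{T3}, the latter for $(\bu,\bv)$ of type $Q_{UV}$. The sum of $pq\,e^{-nw}$ over all such $\bv$ is the probability in \eqref{T1}, which we denote by $\Pr\{Q\}$.

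Call a cloud \emph{heavy} if at least $k=\max\{1,M_yq/2\}$ of its words have type $Q$ jointly with its center and $\bv$. By \eqref{B2}, the probability $\pi$ that a cloud is heavy satisfies
\[
\pi\ge\tfrac18\,p\min\{1,M_yq\},\qquad\text{and so}\qquad k\pi\ge\tfrac1{16}\,pqM_y .
\]
A heavy cloud has $S_m\ge ke^{-nw}$. If $J$ clouds are heavy, monotonicity gives $g\ge ke^{-nw}[J-1]^+$. The clouds are independent, so \eqref{B1} and summation over the outputs of type $Q_V$ yield
\[
P_c\ge\tfrac1{128}\Pr\{Q\}\min\{1,M_{yz}\pi\}\ge e^{-n(d+[t]^+)-O(\log n)} .
\]
Let $Q$ tend to a minimizer of $d+[t]^+$ through types in $\calQ(W)$. By continuity, $P_c\ge e^{-nE_c(W)-o(n)}$. With $W=P_3$, this settles the weak user. With $W=P_1$, it is a lower bound on $\overline{P_E^y}$, since the strong user must also find the cloud.

Finally, revealing the cloud index to the strong user cannot increase its error probability. Applying \eqref{B1} to the number of words of type $Q\in\calQ(P_1)$ in that cloud, given its center, we get
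\[
\overline{P_E^y}\ge\frac1{M_y}\sum_{\by}\bE\,g\big(P_1(\by|\bx_{1,1}),\dots,P_1(\by|\bx_{1,M_y})\big)
\ge\tfrac18\Pr\{Q\}\min\{1,M_yq\}.
\]
The right side is at least $e^{-n(d+[b-R_y]^+)-O(\log n)}$. Optimizing over $Q$ as before gives $\overline{P_E^y}\ge e^{-nE_p(P_1)-o(n)}$, which completes the proof. \hfill$\square$

\end{document}
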